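\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\dint}{\mathrm{d}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\hG}{h_{\mathrm{G}}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{The Maximum Entropy Rate of an Integer-Valued Process\\ with Given Second-Order Statistics}
\author{Claude}
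\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the largest entropy rate of an integer-valued stationary process, not required to be ergodic, with a prescribed power spectral density (PSD) $\Phi$. The only assumption is that $\Phi$ and $\log\Phi$ are integrable. The maximum is attained, and it equals Kolmogorov's Gaussian entropy rate plus a correction, which is given by a variational formula involving theta sums. This replaces Tamir's bound, in which $1/12$ is added to the PSD, by the best possible bound. For the PSD $t\Phi$, we evaluate the formula in both limits of $t$. As $t\to\infty$, the correction decays exponentially, with exponent $2\pi^2$ times the least output variance of a nonzero, possibly infinite, causal integer filter; for rational $\Phi$ we also find the prefactor. As $t\to0$, the maximum is $(\kappa+o(1))\,t\log(1/t)$, where $\kappa$ is the value of a linear program over integer polynomials. We also find the supremum of the entropy rate when only a positive definite initial segment of the covariance function is prescribed.
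\end{abstract}

\section{Introduction}

The entropy rate of a stationary source is the limit of its lossless compression, but it can rarely be calculated. Covariances are much more accessible, so it is natural to ask how large the entropy rate can be when they are known. For real-valued processes and differential entropy, the answer is classical: the Gaussian process is extremal, and its rate is given by Kolmogorov's integral of the logarithm of the power spectral density (PSD) \cite{Cover}.

For integer-valued processes, Tamir \cite[Theorem 1]{Tamir} proved that Kolmogorov's integral becomes an upper bound once $1/12$ is added to the PSD. This extends an inequality of Massey \cite{Massey} for a single random variable. The constant $1/12$ is the variance of a uniform dither used in the proof, and the bound leaves open what the maximum actually is.

Our first result identifies this maximum for every PSD $\Phi$ with an integrable logarithm. (For the remaining PSDs the entropy rate is zero.) We prove an upper bound and show that some integer-valued stationary process with PSD exactly $\Phi$ attains it. Hence no bound that depends only on the PSD can be smaller. The formula is not single-letter, but it is the infimum of explicit bounds, each of which involves a finite-dimensional theta sum.

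Our next two results evaluate the maximum for the PSD $t\Phi$. For large $t$, it exceeds Kolmogorov's integral by $\exp\{-2\pi^2d^2t+o(t)\}$, where $d^2$ is a minimum over integer filters; in Tamir's bound the excess is at least of order $1/t$. For small $t$, it equals $(\kappa+o(1))\,t\log(1/t)$, where $\kappa$ is the largest total weight of integer polynomials whose squared moduli fit under $\Phi$; Tamir's bound tends to a positive constant. Neither result needs $\Phi$ to be continuous or bounded away from zero. A last result treats finitely many covariances, which is the setting of \cite[Theorems 2 and 3]{Tamir}.

The closest earlier work, besides \cite{Tamir}, concerns a fixed number of random variables. Discrete Gaussians maximize the entropy for a given mean and covariance, as shown by Kemp \cite{Kemp} on $\Z$ and by Agostini and Am\'endola \cite{AA} on $\Z^n$. Rioul \cite{Rioul} combined Gibbs' inequality with Poisson summation to replace Massey's $1/12$ by an exponentially small term, and our upper bound is a block version of his argument. The estimates that we use for shifted Gaussian sums are standard in lattice theory, going back at least to Banaszczyk \cite{Ban}. Convex duality between entropy and pressure is a standard tool of statistical mechanics \cite{Israel}; see \cite{Bost} for its relation to theta sums, and \cite{KLS} for maximum-entropy point processes with prescribed correlations. The quantity $d$ is a variant of Forney's minimum distance for intersymbol interference channels \cite{Forney}, and its truncations are modeled on the column distances of convolutional codes \cite{JZ}. Arithmetic restrictions on the spectra of integer-valued processes were studied in \cite{BSW}. Recently, Magland \cite{Magland} proposed an approximation and a Monte Carlo estimator for the entropy rate of quantized Gaussian processes.

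Section \ref{S2} fixes the notation. Section \ref{S3} collects the tools and describes the bounds against which we compare. The theorems are stated and discussed in Section \ref{S4} and applied to three families of spectra in Section \ref{S5}. Their proofs are in the appendices.

\section{Notation Conventions}\label{S2}

Logarithms are natural. For a $2\pi$-periodic function $f$, we write $\av{f}=\frac1{2\pi}\int_0^{2\pi}f(\lambda)\,\dint\lambda$. Let $\cS$ be the set of even nonnegative functions $\Phi$ such that $\Phi$ and $\log\Phi$ are integrable, and let $\cA\subset\cS$ be the set of strictly positive cosine polynomials. For $\Phi,\Psi\in\cS$, put
\begin{align}
\sigma^2(\Phi)=e^{\av{\log\Phi}},\qquad
\hG(\Phi)=\tfrac12\log\big(2\pi e\,\sigma^2(\Phi)\big),\qquad
D(\Phi\|\Psi)=\frac12\av{\frac\Phi\Psi-1-\log\frac\Phi\Psi}.
\end{align}
These are the linear prediction error, Kolmogorov's Gaussian entropy rate, and the Itakura--Saito divergence, which takes values in $[0,\infty]$.

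A \emph{process} will always mean a strictly stationary integer-valued process $\{Y_n\}_{n\in\Z}$ of finite variance. Ergodicity is not assumed. Its covariance function is $R_Y(j)=\int\cos(j\lambda)\,\dint\nu_Y$, where the even measure $\nu_Y$ is the spectral measure, and we abbreviate $\nu_Y(A)=\int A\,\dint\nu_Y$. The process has PSD $\Phi$ if $\dint\nu_Y=\Phi\,\dint\lambda/2\pi$.

For a real power series $f=\sum_{j\ge0}f_jz^j$, let $\|f\|_n^2=\sum_{j<n}f_j^2$ and $\|f\|^2=\sum_{j\ge0}f_j^2$. Inside $\av{\cdot}$, functions of $z$ are evaluated at $z=e^{i\lambda}$. We identify $\Z^n$ with the integer polynomials of degree less than $n$. The lower triangular Toeplitz matrix of multiplication by $f$ modulo $z^n$ is $L_n(f)$, so that $L_n(fg)=L_n(f)L_n(g)$. The Euclidean norm of a vector is $|\cdot|$, and $\cH^2$ is the Hardy space of the unit disc.

Finally, $\cI$ is the set of integer power series with a nonzero constant term, $\cQ$ is the set of polynomials in $\cI$, and $\cC$ is the set of $c\in\cQ$ with $c(0)=1$ whose zeros are all roots of unity. In particular, $1\in\cC$. We call $\Phi$ \emph{cyclotomic} if it is a positive multiple of $|c|^2$ for some $c\in\cC$.

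\section{Preliminaries, Motivation, and Objectives}\label{S3}

\subsection{Preliminaries}

A finite variance implies $H(Y_0)<\infty$. With $\bY_n=(Y_0,\dots,Y_{n-1})$, the entropy rate therefore satisfies the standard identities
\begin{align}\label{rate}
\bar H(Y)=\lim_{m\to\infty}\frac{H(\bY_m)}m=\inf_{m\ge1}\frac{H(\bY_m)}m=\frac1nH(\bY_n|Y_{-1},Y_{-2},\dots).
\end{align}

Each $\Phi\in\cS$ has the outer spectral factor \cite{Duren}
\begin{align}
G_\Phi(z)=\exp\left\{\frac1{4\pi}\int_0^{2\pi}\frac{e^{i\lambda}+z}{e^{i\lambda}-z}\log\Phi(\lambda)\,\dint\lambda\right\}=\sum_{j\ge0}g_jz^j.
\end{align}
It belongs to $\cH^2$, has real coefficients, has no zeros in the open disc, and satisfies $|G_\Phi|^2=\Phi$ on the circle and $g_0=\sigma(\Phi)$. Clearly $G_\Phi/G_\Psi=G_{\Phi/\Psi}$ whenever $\Phi/\Psi$ is integrable.

We use the Wold--Kolmogorov theorem in the following form \cite[Ch.\ 5]{BD}. Let $\Phi$ be the density of the absolutely continuous part of $\nu_Y$. If $\Phi\notin\cS$, then $Y_0$ is a function of $Y_{-1},Y_{-2},\dots$, and so $\bar H(Y)=0$. If $\Phi\in\cS$, then
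\begin{align}\label{wold}
\bY_n=\hat{\bY}_n+L_n(G_\Phi)\boldsymbol{E}_n,
\end{align}
where $\hat{\bY}_n$ is a function of $Y_{-1},Y_{-2},\dots$ and $\Exp[\boldsymbol{E}_n\boldsymbol{E}_n^T]$ is the identity matrix.

By Kronecker's theorem, applied to the reciprocal polynomial, an integer polynomial $c$ with $c(0)=1$ and no zeros in the open disc belongs to $\cC$. It follows that, for $\Phi\in\cS$,
\begin{align}\label{cyc}
\Phi\text{ is cyclotomic}\quad\Longleftrightarrow\quad g_0/G_\Phi\in\cI.
\end{align}
Indeed, if $g_0/G_\Phi\in\cI$, then its inverse $G_\Phi/g_0$ also has integer coefficients. These are square summable, so $G_\Phi/g_0$ is a polynomial, and it lies in $\cC$. Conversely, if $\Phi=s|c|^2$ with $c\in\cC$, then $G_\Phi=\sqrt s\,c$ and $1/c\in\cI$.

For a positive definite $n\times n$ matrix $M$ and $x\in\R^n$, the Poisson summation formula reads
\begin{align}\label{poisson}
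\sum_{y\in\Z^n}e^{-(y+x)^TM(y+x)}=\frac{\pi^{n/2}}{\sqrt{\det M}}\sum_{k\in\Z^n}e^{-\pi^2k^TM^{-1}k}\cos(2\pi k^Tx).
\end{align}
The next lemma is well known.

\begin{lemma}\label{Lshift}
For an invertible matrix $L$ and $x\in\R^n$,
\begin{align}
e^{-|x|^2}\sum_{y\in\Z^n}e^{-|Ly|^2}\le\sum_{y\in\Z^n}e^{-|Ly+x|^2}\le\sum_{y\in\Z^n}e^{-|Ly|^2}.
\end{align}
The second inequality is strict unless $x\in L\Z^n$.
\end{lemma}

\begin{proof}
For the first inequality, average the terms $y$ and $-y$ and use $\cosh\ge1$. For the second, apply \eqref{poisson} with $M=L^TL$ and the shift $L^{-1}x$. All the cosines equal one only if $L^{-1}x\in\Z^n$.
\end{proof}

The following quantity takes the place of the constant $1/12$.

\begin{definition}
For $\Psi\in\cS$, let $\Theta_0(\Psi)=1$ and, for $n\ge1$,
\begin{align}
\Theta_n(\Psi)=\sum_{k\in\Z^n}e^{-2\pi^2\|kG_\Psi\|_n^2},\qquad
W_n(\Psi)=\sum_{k\in\Z^n:\ k_0\ne0}e^{-2\pi^2\|kG_\Psi\|_n^2}.
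\end{align}
The theta rate of $\Psi$ is $p(\Psi)=\inf_{n\ge1}\frac1n\log\Theta_n(\Psi)\ge0$.
\end{definition}

For $w\ge0$, let $\ell_m(w)$ be the unique $x\ge0$ with $e^{(m-1)x}(e^x-1)=w$. Note that $\ell_m(w)\le\log(1+w)\le w$.

\begin{lemma}\label{Ltheta}
Let $\Psi\in\cS$. Then $\Theta_n\le\Theta_m\Theta_{n-m}$ for $n\ge m$, and $\frac1n\log\Theta_n(\Psi)\to p(\Psi)$. If $m\ge1$ and $S\subset\cI$ is a finite set whose members are distinct modulo $z^m$, then
\begin{align}\label{sandwich}
\ell_m\Big(\sum_{k\in S}e^{-2\pi^2\|kG_\Psi\|^2}\Big)\le p(\Psi)\le\ell_m\big(W_m(\Psi)\big).
\end{align}
The right-hand side tends to $p(\Psi)$ as $m\to\infty$.
\end{lemma}

\begin{proof}
Write $G=G_\Psi$, let $n\ge m$, and let $k$ be an integer power series. The members of $\Z^n$ that agree with $k$ modulo $z^m$ are the reductions of $k+z^ml$, $l\in\Z^{n-m}$. If $x$ is the vector of the coefficients of $kG$ with indices $m,\dots,n-1$, then
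\begin{align}\label{split}
\|(k+z^ml)G\|_n^2=\|kG\|_m^2+|x+L_{n-m}(G)l|^2.
\end{align}
Lemma \ref{Lshift} gives
\begin{align}\label{fiber}
e^{-2\pi^2\|kG\|^2}\Theta_{n-m}\le\sum_{l\in\Z^{n-m}}e^{-2\pi^2\|(k+z^ml)G\|_n^2}\le e^{-2\pi^2\|kG\|_m^2}\Theta_{n-m}.
\end{align}
Summing the upper bound over $k\in\Z^m$ proves submultiplicativity, and Fekete's lemma gives the limit.

The terms of $\Theta_n$ with $k_0=0$ add up to $\Theta_{n-1}$, so $W_n=\Theta_n-\Theta_{n-1}$. Let $V$ be the sum over $S$ in \eqref{sandwich}. Summing the lower bound of \eqref{fiber} over $S$, and the upper bound over $k\in\Z^m$ with $k_0\ne0$, we get
\begin{align}
\Theta_{n-1}+V\Theta_{n-m}\le\Theta_n\le\Theta_{n-1}+W_m\Theta_{n-m},\qquad n\ge m.
\end{align}
The sequence $u_n=e^{n\ell_m(w)}$ solves $u_n=u_{n-1}+wu_{n-m}$. By induction, $C^{-1}e^{n\ell_m(V)}\le\Theta_n\le Ce^{n\ell_m(W_m)}$ for all $n$, where $C$ is chosen to cover $n<m$. This proves \eqref{sandwich}.

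Finally, if $x>p(\Psi)$, then $e^{(m-1)x}(e^x-1)>\Theta_m\ge W_m$ for all large $m$, and hence $\ell_m(W_m)<x$.
\end{proof}

We also need the dual sums
\begin{align}
Z_n(\Psi)=\sum_{y\in\Z^n}\exp\left\{-\tfrac12\|y/G_\Psi\|_n^2\right\}.
\end{align}

\begin{lemma}\label{Ldual}
For $\Psi\in\cS$, we have $Z_n(\Psi)=(2\pi\sigma^2(\Psi))^{n/2}\Theta_n(\Psi)$. Consequently,
\begin{align}\label{pressure}
P(\Psi):=\lim_{n\to\infty}\tfrac1n\log Z_n(\Psi)=\tfrac12\av{\log(2\pi\Psi)}+p(\Psi),\qquad 0\le P(\Psi)\le\log Z_1(\Psi).
\end{align}
If $\Psi'\in\cS$ and $\Psi'\le\Psi$, then $P(\Psi')\le P(\Psi)$. If $A\in\cA$, then $P\big(\frac1{2A}\big)=p\big(\frac A{2\pi^2}\big)$.
\end{lemma}

\begin{proof}
Apply \eqref{poisson} with $M=\frac12(LL^T)^{-1}$ and $L=L_n(G_\Psi)$. Since $L^T$ is obtained from $L$ by reversing the order of the coordinates, the sum on the right is $\Theta_n(\Psi)$. This gives the identity and, as $Z_n\ge1$, also \eqref{pressure}.

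If $\Psi'\le\Psi$, then $B=G_{\Psi'/\Psi}$ has modulus at most one on the circle. Parseval's identity, applied to the truncation of $f$, shows that $\|Bf\|_n\le\|f\|_n$ for every power series $f$. Taking $f=y/G_{\Psi'}$ gives $Z_n(\Psi')\le Z_n(\Psi)$.

Finally, both $Z_n\big(\frac1{2A}\big)$ and $\Theta_n\big(\frac A{2\pi^2}\big)$ equal $\sum_y\exp\{-\|yG_A\|_n^2\}$.
\end{proof}

\subsection{Motivation and Objectives}

For a process with PSD $\Phi$, the bound of \cite{Tamir} is
\begin{align}\label{tamir}
\bar H(Y)\le\hG\big(\Phi+\tfrac1{12}\big).
\end{align}
It is not tight even for white spectra. Put
\begin{align}\label{defF}
\vartheta(u)=\sum_{j\in\Z}e^{-uj^2},\qquad F(s)=\inf_{u>0}\{us+\log\vartheta(u)\},\quad s\ge0.
\end{align}
For $s>0$ the infimum is attained, and at the minimizer the distribution $e^{-uj^2}/\vartheta(u)$ has variance $s$ and entropy $F(s)$. By Gibbs' inequality and Lemma \ref{Lshift}, no integer random variable of variance $s$ has a larger entropy. Massey's inequality \cite{Massey,Rioul} states that $F(s)<\frac12\log(2\pi e(s+\frac1{12}))$.

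Applying the scalar argument conditionally on the past, with \eqref{wold} for $n=1$, gives the \emph{prediction bound}
\begin{align}\label{pred}
\bar H(Y)\le F\big(\sigma^2(\Phi)\big).
\end{align}
This already improves on \eqref{tamir}. It is a direct consequence of the scalar theory, and we use it only as a stronger benchmark. It sees the PSD through a single number, and so it ignores the fact that every integer combination of the samples is again an integer. Our first objective is the exact maximum for each individual PSD. Our second objective is to measure how far this maximum lies below \eqref{tamir} and \eqref{pred}.

\section{Main Results}\label{S4}

\subsection{The Exact Bound via Theta Sums}

For $\Phi\in\cS$, define
\begin{align}\label{defH}
\Delta(\Phi)=\inf_{\Psi\in\cS}\big\{D(\Phi\|\Psi)+p(\Psi)\big\},\qquad \HH(\Phi)=\hG(\Phi)+\Delta(\Phi).
\end{align}
The main theorem is proved in Appendix A.

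\begin{theorem}\label{T1}
Let $\Phi\in\cS$.
\begin{enumerate}
\item[(a)] Every integer-valued stationary process with PSD $\Phi$ satisfies
\begin{align}
\bar H(Y)\le\HH(\Phi)=\frac12\log(2\pi e)+\frac1{4\pi}\int_0^{2\pi}\log\Phi(\lambda)\,\dint\lambda+\Delta(\Phi).
\end{align}
The same holds if $\Phi$ is only the density of the absolutely continuous part of $\nu_Y$.
\item[(b)] Some zero-mean integer-valued stationary process with PSD $\Phi$ satisfies $\bar H(Y)=\HH(\Phi)$.
\item[(c)] The infimum in \eqref{defH} may be restricted to autoregressive spectra. Equivalently,
\begin{align}\label{AR}
\HH(\Phi)=\inf_{A\in\cA}\left\{\av{A\Phi}+p\Big(\frac A{2\pi^2}\Big)\right\}.
\end{align}
\end{enumerate}
\end{theorem}

We do not assert that the process in (b) is ergodic or unique. By Lemma \ref{Ltheta}, each choice of $\Psi$ and $m$ gives the explicit bound
\begin{align}\label{explicit}
\bar H(Y)\le\hG(\Phi)+D(\Phi\|\Psi)+\ell_m\big(W_m(\Psi)\big),
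\end{align}
and the infimum of these bounds is $\HH(\Phi)$. The choice $\Psi=\Phi$ needs no optimization, and it depends only on $g_0,\dots,g_{m-1}$.

The next statement, proved in Appendix B, shows that Theorem \ref{T1} is strictly better than \eqref{tamir} for every $\Phi\in\cS$. It is strictly better than \eqref{pred} except for countably many spectral shapes.

\begin{proposition}\label{P1}
For $\Phi\in\cS$ and $\sigma^2=\sigma^2(\Phi)$,
\begin{align}\label{chain}
\HH(\Phi)\le F(\sigma^2)<\tfrac12\log\big(2\pi e(\sigma^2+\tfrac1{12})\big)\le\hG\big(\Phi+\tfrac1{12}\big).
\end{align}
The first inequality is an equality if and only if $\Phi$ is cyclotomic.
\end{proposition}

\subsection{Large Spectra via Integer Filters}

For $\Phi\in\cS$, define the squared minimum distance
\begin{align}
d^2(\Phi)=\inf_{k\in\cI}\|kG_\Phi\|^2\le\av{\Phi}.
\end{align}
Its basic properties are proved in Appendix C.

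\begin{lemma}\label{Ldist}
Let $\Phi\in\cS$.
\begin{enumerate}
\item[(i)] The set $\cK(\Phi)$ of minimizers is finite and nonempty. There are $\gamma>0$ and $m_0$ such that, for $m\ge m_0$, every $k\in\cI$ with $\|kG_\Phi\|_m^2<d^2(\Phi)+\gamma$ agrees with a minimizer modulo $z^m$.
\item[(ii)] Every minimizer is a rational function, and
\begin{align}\label{dform}
d^2(\Phi)=\min_{q\in\cQ,\ c\in\cC}\av{|q/c|^2\Phi}.
\end{align}
If $\Phi$ is bounded away from zero, then every minimizer is a polynomial.
\item[(iii)] We have $d^2(\Phi)\ge\sigma^2(\Phi)$, with equality if and only if $\Phi$ is cyclotomic.
\end{enumerate}
\end{lemma}

Let $N(\Phi)$ be the number of minimizers, counting $k$ and $-k$ separately, and let
\begin{align}
\tau(m)=\max_{k\in\cK(\Phi)}\big(\|kG_\Phi\|^2-\|kG_\Phi\|_m^2\big).
\end{align}
This tail energy tends to zero as $m\to\infty$. The following theorem is proved in Appendix D.

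\begin{theorem}\label{T2}
For every $\Phi\in\cS$,
\begin{align}\label{expo}
\lim_{t\to\infty}-\frac1t\log\big[\HH(t\Phi)-\hG(t\Phi)\big]=2\pi^2d^2(\Phi).
\end{align}
If in addition $\tau(m)\log m\to0$, which is the case for every rational $\Phi\in\cS$, then
\begin{align}\label{prefactor}
\HH(t\Phi)-\hG(t\Phi)=\big(N(\Phi)+o(1)\big)\,e^{-2\pi^2d^2(\Phi)t},\qquad t\to\infty.
\end{align}
Both statements remain true when $\HH(t\Phi)-\hG(t\Phi)$ is replaced by $p(t\Phi)$.
\end{theorem}

By \eqref{chain}, the bound \eqref{tamir} exceeds $\hG(t\Phi)$ by at least $\frac12\log(1+\frac1{12t\sigma^2})$. The excess of the prediction bound has exponent $2\pi^2\sigma^2(\Phi)$, by the white case of \eqref{expo}. The true exponent is larger for every non-cyclotomic $\Phi$, and Subsection \ref{Szero} shows that the ratio of the two exponents is unbounded.

\subsection{Small Spectra via Linear Programming}

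For $\Phi\in\cS$, define
\begin{align}\label{defk}
\kappa(\Phi)=\sup\Big\{\sum_{q\in\cQ}w_q:\ w_q\ge0,\ \ \sum_{q\in\cQ}w_q|q(e^{i\lambda})|^2\le\Phi(\lambda)\text{ a.e.}\Big\}.
\end{align}
One may think of a process in which the integer pattern $q$ occurs at random times, with a random sign, at the rate $tw_q$. Each occurrence carries about $\log(1/t)$ nats. The next theorem, proved in Appendix E, shows that this picture gives the correct first-order term.

\begin{theorem}\label{T3}
For every $\Phi\in\cS$, we have $\HH(\Phi)\ge F(\kappa(\Phi))$ and
\begin{align}\label{low}
\lim_{t\downarrow0}\frac{\HH(t\Phi)}{t\log(1/t)}=\kappa(\Phi)=\inf_{A\in\cA}\frac{\av{A\Phi}}{d^2(A)}.
\end{align}
\end{theorem}

In the same limit, \eqref{tamir} tends to $\frac12\log(2\pi e/12)\approx0.176$. The prediction bound has the coefficient $\sigma^2(\Phi)$ in place of $\kappa(\Phi)$, by the white case of \eqref{low}.

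\subsection{Bounds via Finitely Many Covariances}

Let $\br=(r_0,\dots,r_K)$ be such that the matrix $(r_{|i-j|})_{i,j=0}^K$ is positive definite. Burg's spectrum $\Phi_{\br}$ is the PSD with these covariances whose reciprocal is a member of $\cA$ of degree at most $K$ \cite[Sec.\ 12.6]{Cover}. The following integer counterpart of Burg's theorem is proved in Appendix F.

\begin{theorem}\label{T4}
For such $\br$, the supremum of $\bar H(Y)$ over the integer-valued stationary processes with $R_Y(j)=r_j$, $0\le j\le K$, equals
\begin{align}
\HH_K(\br)=\inf\Big\{\sum_{j=0}^Ka_jr_j+p\Big(\frac A{2\pi^2}\Big):\ A(\lambda)=\sum_{j=0}^Ka_j\cos(j\lambda)\in\cA\Big\}.
\end{align}
As $t\to\infty$, we have $\HH_K(t\br)=\hG(t\Phi_{\br})+(N(\Phi_{\br})+o(1))\,e^{-2\pi^2d^2(\Phi_{\br})t}$.
\end{theorem}

\section{Applications to Specific Spectra}\label{S5}

In this section, $r_j=\av{\Phi\cos(j\lambda)}$. For $q\in\cQ$, the first and last coefficients of $(1\pm z)q$ are nonzero, so $\|(1\pm z)q\|^2\ge2$. Integrating the constraint in \eqref{defk} against $1\pm\cos\lambda=\frac12|1\pm z|^2$ therefore gives
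\begin{align}\label{kup}
\kappa(\Phi)\le r_0-|r_1|.
\end{align}

\subsection{The Moving-Average Spectrum}

The quantized moving-average process of \cite[Sec.\ 5.1]{Tamir} has a PSD of the form $\Phi=r_0+2r_1\cos\lambda$. Assume that $0<2|r_1|<r_0$. With the sign of $r_1$, we can write
\begin{align}
\Phi=(r_0-2|r_1|)+|r_1|\,|1\pm z|^2.
\end{align}
Hence $\av{|q|^2\Phi}\ge r_0$ for $q\in\cQ$, with equality only for $q=\pm1$. The same decomposition is feasible in \eqref{defk} and attains \eqref{kup}. Thus $N(\Phi)=2$ and
\begin{align}
\kappa(\Phi)=r_0-|r_1|\ <\ \sigma^2(\Phi)=\tfrac12\Big(r_0+\sqrt{r_0^2-4r_1^2}\Big)\ <\ d^2(\Phi)=r_0.
\end{align}
At the boundary $2|r_1|=r_0$, the PSD is cyclotomic, and $d^2$ drops to $r_0/2$. The minimizers are then the infinite series $\pm1/(1+z)$ or $\pm1/(1-z)$, so the denominators in \eqref{dform} cannot be omitted.

As a numerical example, take $r_0=25/12$ and $r_1=1$, which are approximately the covariances of the process in \cite{Tamir} when both of its parameters equal one. The bound \eqref{tamir} is $\frac12\log(3\pi e)\approx1.6217$. Here $\sigma^2=4/3$ and $0\le\Delta(\Phi)\le W_1(\Phi)<10^{-11}$. The true maximum is therefore within $10^{-11}$ of $\frac12\log(8\pi e/3)\approx1.5628$.

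\subsection{Autoregressive and Hidden Markov Spectra}

Let $r_j=r_0\varphi^{|j|}$ with $0<\varphi<1$, so that $G_\Phi=\sigma/(1-\varphi z)$ and $\sigma^2=r_0(1-\varphi^2)$. For a minimizer $k$, put $x=k/(1-\varphi z)$, whose coefficients obey $x_j=\varphi x_{j-1}+k_j$. Comparison with the filter $1-z$ gives $\|x\|^2\le2/(1+\varphi)<2$. Hence $|x_0|=1$ and $|x_j|<1$ for $j\ge1$.

Let $\rho=\min\{\varphi,1-\varphi\}$. For $j\ge1$, we have $|x_j|=\varphi|x_{j-1}|$ if $k_j=0$, and $|x_j|\ge1-\varphi$ otherwise. By induction, $|x_j|\ge\rho\varphi^{j-1}$, with strict inequality if $j\ge2$ and $k_j\ne0$. Equality holds for all $j$ exactly when $k=\pm1$ and $\varphi\le\frac12$, or $k=\pm(1-z)$ and $\varphi\ge\frac12$. These are therefore the minimizers. Negative $\varphi$ is handled by the substitution $z\mapsto-z$. For $0<|r_1|<r_0$, Theorem \ref{T4} now gives, as $t\to\infty$,
\begin{align}
\HH_1(tr_0,tr_1)=\frac12\log\Big(2\pi e\,t\,\frac{r_0^2-r_1^2}{r_0}\Big)+(N+o(1))\,e^{-2\pi^2t\min\{r_0,\,2(r_0-|r_1|)\}},
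\end{align}
where $N=4$ if $2|r_1|=r_0$ and $N=2$ otherwise. This is the asymptotically sharp form of \cite[Theorem 3]{Tamir}.

The two-state binomial-hidden Markov process considered in \cite{Tamir} has $r_0=a+b$ and $r_j=a\omega^{|j|}$ for $j\ne0$. Suppose that $a,b>0$ and $0<\omega<1$. Give the weight $a(1-\omega)^2\omega^{l-1}$ to $1+z+\dots+z^{l-1}$ for each $l\ge1$, and an additional weight $b$ to the polynomial $1$. These weights reproduce the PSD, since $(1-\omega)^2\sum_{l>j}(l-j)\omega^{l-1}=\omega^j$. Their sum attains \eqref{kup}, so $\kappa(\Phi)=a(1-\omega)+b$.

\subsection{A Spectrum with a Zero}\label{Szero}

Let $\Phi_s=|1-sz+z^2|^2=(2\cos\lambda-s)^2$ with $|s|<2$. Then $\sigma^2(\Phi_s)=1$, so the prediction bound for $t\Phi_s$ is $F(t)$ for every $s$. The true maximum depends on the arithmetic of $s$:
\begin{align}
\kappa(\Phi_s)=\begin{cases}1/b^2&\text{if }s=a/b\text{ in lowest terms},\\ 0&\text{if }s\text{ is transcendental}.\end{cases}
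\end{align}
Indeed, $w_q>0$ forces $q$ to vanish at both zeros of $1-sz+z^2$. This is impossible for transcendental $s$. For $s=a/b$, Gauss's lemma gives $q=(b-az+bz^2)\tilde q$ with $\tilde q\in\cQ$. The constraint becomes $b^2\sum_qw_q|\tilde q|^2\le1$, so $\sum_qw_q\le1/b^2$, and $\tilde q=1$ attains this value. By Theorem \ref{T3}, the prediction bound can thus be too large by an arbitrarily large factor.

Moreover, $\av{A\Phi_s}\ge\sigma^2(A)$ by Jensen's inequality. For transcendental $s$, the second equality in \eqref{low} then shows that $d^2(A)/\sigma^2(A)$ is unbounded on $\cA$.

\section*{Appendix A - Proof of Theorem \ref{T1}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

By \eqref{pressure},
\begin{align}\label{defU}
U(\Phi,\Psi):=\tfrac12\av{\Phi/\Psi}+P(\Psi)=\hG(\Phi)+D(\Phi\|\Psi)+p(\Psi).
\end{align}
Hence $\HH(\Phi)=\inf_\Psi U(\Phi,\Psi)$. In particular, $\HH$ is finite, nonnegative, and nondecreasing in $\Phi$, and $\HH\ge\hG$.

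\subsection*{The upper bound}

Fix $\Psi\in\cS$ with $\av{\Phi/\Psi}<\infty$. Given $Y_{-1},Y_{-2},\dots$, consider the distribution on $\Z^n$ that is proportional to
\begin{align}
\exp\left\{-\tfrac12\big|L_n(G_\Psi)^{-1}(y-\hat{\bY}_n)\big|^2\right\}.
\end{align}
By Lemma \ref{Lshift}, its normalizing constant is at most $Z_n(\Psi)$. Gibbs' inequality, together with \eqref{rate} and \eqref{wold}, gives
\begin{align}
n\bar H(Y)\le\log Z_n(\Psi)+\tfrac12\Exp\big|L_n(G_{\Phi/\Psi})\boldsymbol{E}_n\big|^2\le\log Z_n(\Psi)+\tfrac n2\av{\Phi/\Psi}.
\end{align}
The last step holds because each column of $L_n(G_{\Phi/\Psi})$ has squared norm at most $\|G_{\Phi/\Psi}\|^2=\av{\Phi/\Psi}$. Dividing by $n$ and letting $n\to\infty$ yields $\bar H(Y)\le U(\Phi,\Psi)$, which proves (a).

\subsection*{A duality lemma}

The next lemma will also be used in Appendix E.

\begin{lemma}\label{Lconvex}
Let $\cM$ be a convex set. Let $h:\cM\to[0,\infty)$ be affine, and let $x\mapsto\nu_x$ be an affine map from $\cM$ to the finite even positive measures on the circle, which vanishes at some point of $\cM$. Assume the following.
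\begin{enumerate}
\item[(C)] For every sequence $x_i$ with $\sup_i\nu_{x_i}(1)<\infty$, there is $x\in\cM$ such that $h(x)\ge\liminf h(x_i)$ and $\nu_x(A)\le\limsup\nu_{x_i}(A)$ for all $A\in\cA$.
\end{enumerate}
Then, for every $\Phi\in\cS$, there is $x\in\cM$ with $\dint\nu_x\le\Phi\,\dint\lambda/2\pi$ and
\begin{align}
h(x)\ge I:=\inf_{A\in\cA}\Big\{\av{A\Phi}+\sup_{x'\in\cM}\big[h(x')-\nu_{x'}(A)\big]\Big\}.
\end{align}
\end{lemma}

\begin{proof}
List the members of $\cA$ with rational coefficients as $A_1=1,A_2,\dots$, and put
\begin{align}
v_J=\sup\big\{h(x):\ \nu_x(A_j)\le\av{A_j\Phi},\ 1\le j\le J\big\}.
\end{align}
This supremum is finite by (C), and a point with $\nu_x=0$ satisfies all the constraints strictly. Under these two conditions, the Lagrange multiplier theorem for convex programs \cite[Sec.\ 8.3]{Luen} provides $\gamma_1,\dots,\gamma_J\ge0$ such that, with $A=\sum_j\gamma_jA_j$,
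\begin{align}
v_J=\av{A\Phi}+\sup_{x\in\cM}\big[h(x)-\nu_x(A)\big].
\end{align}
Since $A+\epsilon\in\cA$, we get $I\le v_J+\epsilon\av\Phi$ for every $\epsilon>0$. Thus $I\le v_J$.

Choose $x_J$ that satisfies the first $J$ constraints and $h(x_J)\ge I-1/J$. By (C), there is $x$ with $h(x)\ge I$ and $\nu_x(A_j)\le\av{A_j\Phi}$ for all $j$. The $A_j$ are uniformly dense in the even nonnegative continuous functions, so $\dint\nu_x\le\Phi\,\dint\lambda/2\pi$.
\end{proof}

\subsection*{Attainment}

Let $\cM$ be the set of laws of zero-mean processes, let $h$ be the entropy rate, and let $\nu$ be the spectral measure. The spectral measure is affine because the means vanish, and it is zero for the zero process. The entropy rate is affine because the block entropy of a mixture of two laws is within $\log2$ of the corresponding average of block entropies.

We verify (C). A sequence of laws with bounded variances is tight, so a subsequence converges weakly to a stationary law. The limit has a finite variance by Fatou's lemma and zero mean by uniform integrability. By the Fej\'er--Riesz theorem, each $A\in\cA$ equals $|b|^2$ for a real polynomial $b$. So $\nu_Y(A)=\Exp(\sum_jb_jY_j)^2$ is lower semicontinuous. Next, let $\pi(y)=C^{-1}e^{-\sum_j|y_j|}$ be a distribution on $\Z^n$. Then $H(\bY_n)$ equals $\log C+n\Exp|Y_0|$ minus the relative entropy of the law of $\bY_n$ with respect to $\pi$. Along the subsequence, $\Exp|Y_0|$ converges and the relative entropy is lower semicontinuous. Hence $H(\bY_n)$ is upper semicontinuous, and so is $\bar H=\inf_nH(\bY_n)/n$. This proves (C).

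We now show that, for $A\in\cA$,
\begin{align}\label{press}
\sup_{Y\in\cM}\big[\bar H(Y)-\nu_Y(A)\big]\ge P\Big(\frac1{2A}\Big)=p\Big(\frac A{2\pi^2}\Big).
\end{align}
Let $T_n$ be the Toeplitz matrix with $y^TT_ny=\av{A|y|^2}=\|yG_A\|^2$. Let $X\in\Z^n$ have the distribution $e^{-y^TT_ny}/\tilde Z_n$. Concatenate independent copies of $X$, and shift the result by an independent uniform element of $\{0,\dots,n-1\}$. Since $X$ is symmetric, this \emph{block process} belongs to $\cM$ and has PSD $\frac1n\Exp|X(e^{i\lambda})|^2$. Its entropy rate is $\frac1nH(X)$, so
\begin{align}
\bar H(Y)-\nu_Y(A)=\tfrac1n\big(H(X)-\Exp[X^TT_nX]\big)=\tfrac1n\log\tilde Z_n.
\end{align}
With $L=L_n(G_A)$, we have $T_n\succeq L^TL$, and hence $T_n^{-1}\preceq(L^TL)^{-1}$. Applying \eqref{poisson} to both matrices gives
\begin{align}
\tilde Z_n\ge\left(\frac{\sigma^{2n}(A)}{\det T_n}\right)^{1/2}Z_n\Big(\frac1{2A}\Big).
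\end{align}
Szeg\H{o}'s theorem \cite{GS} states that $\frac1n\log\det T_n\to\av{\log A}$, and \eqref{press} follows.

By Lemma \ref{Lconvex} and \eqref{press}, there is a zero-mean process $Y$ with a PSD $\Phi_1\le\Phi$ and
\begin{align}\label{ach}
\bar H(Y)\ge\inf_{A\in\cA}U\Big(\Phi,\frac1{2A}\Big)\ge\HH(\Phi).
\end{align}
On the other hand, every process with a PSD $\Phi'\le\Phi$ has entropy rate at most $\HH(\Phi)$. If $\Phi'\in\cS$, this follows from (a) and monotonicity, and otherwise the rate is zero. So both inequalities in \eqref{ach} are equalities, which proves (c).

It remains to show that $\Phi_1=\Phi$. For $0<\delta<1$, let
\begin{align}
\Phi^{(\delta)}=\Phi_1+\frac{\Phi-\Phi_1}{\delta}\ge\Phi.
\end{align}
This function is in $\cS$. By \eqref{ach} applied to it, there is a zero-mean process $Y^{(\delta)}$ with PSD at most $\Phi^{(\delta)}$ and entropy rate at least $\hG(\Phi^{(\delta)})$. The mixture of $Y$ and $Y^{(\delta)}$ with weights $1-\delta$ and $\delta$ has PSD at most $(1-\delta)\Phi_1+\delta\Phi^{(\delta)}=\Phi$. Therefore
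\begin{align}
(1-\delta)\HH(\Phi)+\delta\,\hG(\Phi^{(\delta)})\le\HH(\Phi),
\end{align}
that is, $\hG(\Phi^{(\delta)})\le\HH(\Phi)$ for every $\delta$. If $\Phi_1<\Phi$ on a set of positive measure, then $\hG(\Phi^{(\delta)})\to\infty$ as $\delta\downarrow0$, by monotone convergence. This contradiction proves (b).

\section*{Appendix B - Proof of Proposition \ref{P1}}

Let $u$ attain the infimum in \eqref{defF} for $s=\sigma^2$, and take $\Psi=\Phi/(2u\sigma^2)$. Then $Z_1(\Psi)=\vartheta(u)$, so \eqref{defU} and \eqref{pressure} give
\[
\HH(\Phi)\le u\sigma^2+P(\Psi)\le u\sigma^2+\log\vartheta(u)=F(\sigma^2).
\]
The second inequality in \eqref{chain} is Massey's. The third is Jensen's inequality for the convex function $x\mapsto\log(e^x+\frac1{12})$.

Suppose that $\HH(\Phi)=F(\sigma^2)$. Then $P(\Psi)=\log Z_1(\Psi)$, which means that $p(\Psi)=\log\Theta_1(\Psi)$. The definition of $p$ and submultiplicativity force $\Theta_n=\Theta_1^n$ for all $n$. Thus the upper bound in \eqref{fiber} is an equality for $m=1$, $k=1$, and every $n$. By \eqref{split} and the last part of Lemma \ref{Lshift}, for each $n$ there is an integer polynomial $l$ such that $(1+zl)G_\Psi$ is constant modulo $z^n$. Since $G_\Psi$ is a multiple of $G_\Phi$, all the coefficients of $g_0/G_\Phi$ are integers. By \eqref{cyc}, $\Phi$ is cyclotomic.

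Conversely, let $\Phi=\sigma^2|c|^2$ with $c\in\cC$. Let $\{X_n\}$ be independent and identically distributed integer random variables of variance $\sigma^2$ and entropy $F(\sigma^2)$. Then $Y_n=\sum_jc_jX_{n-j}$ has PSD $\Phi$, and $H(\bY_n)\ge H(\bY_n|X_{-1},X_{-2},\dots)=nF(\sigma^2)$. Theorem \ref{T1}(a) gives $\HH(\Phi)\ge F(\sigma^2)$.

\section*{Appendix C - Proof of Lemma \ref{Ldist}}

Write $G=G_\Phi$ and $d=d(\Phi)$.

(i) We allow the truncation length $\infty$, meaning no truncation, in which case congruence means equality. Suppose that $k^{(i)}\in\cI$, $m_i\to\infty$, and $\limsup_i\|k^{(i)}G\|_{m_i}\le d$. We claim that there is a minimizer $k$ with $k^{(i)}\equiv k$ modulo $z^{m_i}$ for infinitely many $i$.

Since each $L_n(G)$ is invertible, each coefficient of $k^{(i)}$ is bounded in $i$. Pass to a subsequence that converges coefficientwise to some $k\in\cI$. Fatou's lemma gives $\|kG\|\le d$, so $k$ is a minimizer. Let $f^{(i)}$ be the truncation of $k^{(i)}G$ to its first $m_i$ coefficients. Then $f^{(i)}\to kG$ weakly in $\ell^2$ and $\limsup\|f^{(i)}\|\le\|kG\|$, so the convergence is in norm. Hence
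\[
\|(k^{(i)}-k)G\|_{m_i}\le\|f^{(i)}-kG\|\to0.
\]
If $k^{(i)}\not\equiv k$ modulo $z^{m_i}$, then the first nonzero coefficient of $(k^{(i)}-k)G$ has index less than $m_i$ and is an integer multiple of $g_0$. The left-hand side is then at least $g_0$. This proves the claim.

Take $m_i=\infty$. The claim, applied to a minimizing sequence, shows that $\cK(\Phi)$ is nonempty. It also rules out an infinite sequence of distinct minimizers. Finally, if no $\gamma$ and $m_0$ existed, then counterexamples for $\gamma=1/i$ and $m_0=i$ would contradict the claim.

(ii) If $k\in\cI$ and $\|kG\|<\infty$, then $k=(kG)/G$ is analytic in the disc. It is a quotient of two $\cH^2$ functions, and hence of two bounded analytic functions \cite{Duren}. Cantor's theorem \cite{Cantor} states that such a quotient is rational if its Taylor coefficients are integers. By a theorem of Fatou \cite{Fatou}, a rational integer power series equals $q/c$, with coprime integer polynomials $q$ and $c$ and $c(0)=1$. Here $c$ has no zeros in the open disc, so $c\in\cC$, and $\|kG\|^2=\av{|q/c|^2\Phi}$.

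Conversely, let $q\in\cQ$ and $c\in\cC$ satisfy $\av{|q/c|^2\Phi}<\infty$. Then $q/c\in\cI$. Since $c$ is outer, $qG/c$ is in the Smirnov class. Its boundary values are square integrable, so it belongs to $\cH^2$ \cite[Theorem 2.11]{Duren}, and its squared norm is $\av{|q/c|^2\Phi}$. This proves \eqref{dform}.

If $\Phi$ is bounded away from zero, then $1/G$ is bounded. A minimizer then has square summable integer coefficients, so it is a polynomial.

(iii) For $k\in\cI$, we have $\|kG\|^2\ge k_0^2g_0^2\ge g_0^2$, with equality if and only if $k=\pm g_0/G$. Now use (i) and \eqref{cyc}.

\section*{Appendix D - Proof of Theorem \ref{T2}}
\renewcommand{\theequation}{D.\arabic{equation}}
\setcounter{equation}{0}

We drop the argument $\Phi$ from $G$, $\sigma$, $d$, $\cK$, and $N$. Take $\gamma$ from Lemma \ref{Ldist}(i), and fix $\epsilon\in(0,\frac14]$ with $(1-\epsilon)(d^2+\gamma)>d^2$. Put
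\begin{align}
\beta=2\pi^2t,\qquad m=\big\lfloor e^{\epsilon\beta\sigma^2}\big\rfloor.
\end{align}
We prove that, as $t\to\infty$,
\begin{align}\label{goal}
(1-o(1))Ne^{-\beta d^2-6\beta\tau(m)}\le\Delta(t\Phi)\le p(t\Phi)\le(1+o(1))Ne^{-\beta d^2+\beta\tau(m)}.
\end{align}
Since $\tau(m)\to0$, this implies \eqref{expo}. Since $\beta\sim(\log m)/(\epsilon\sigma^2)$, it implies \eqref{prefactor} when $\tau(m)\log m\to0$. If $\Phi$ is rational, then $G$ is rational, and so is $kG$ for $k\in\cK$, by Lemma \ref{Ldist}(ii). A rational function in $\cH^2$ has no poles in the closed disc, so $\tau(m)$ then decays geometrically.

\subsection*{The upper bound}

The choice $\Psi=t\Phi$ and Lemma \ref{Ltheta} give $\Delta(t\Phi)\le p(t\Phi)\le W_m(t\Phi)$. At most $N$ terms of $W_m$ come from truncations of minimizers, and these satisfy $\|kG\|_m^2\ge d^2-\tau(m)$. For large $t$, all the other terms satisfy $\|kG\|_m^2\ge d^2+\gamma$. For those, split $\beta$ as $(1-\epsilon)\beta+\epsilon\beta$. This yields
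\begin{align}
W_m(t\Phi)\le Ne^{-\beta d^2+\beta\tau(m)}+e^{-(1-\epsilon)\beta(d^2+\gamma)}\,\Theta_m(\epsilon t\Phi).
\end{align}
For large $u$, we have $\vartheta(u)\le1+3e^{-u}$. By submultiplicativity,
\begin{align}
\Theta_m(\epsilon t\Phi)\le\vartheta(\epsilon\beta\sigma^2)^m\le\exp\big\{3me^{-\epsilon\beta\sigma^2}\big\}\le e^3.
\end{align}
The choice of $\epsilon$ now gives the upper bound in \eqref{goal}.

\subsection*{The lower bound}

Let $\Psi\in\cS$ and $E=D(t\Phi\|\Psi)+p(\Psi)$. We bound $E$ from below, uniformly in $\Psi$. We may assume that $E\le Ne^{-\beta d^2}$, since otherwise there is nothing to prove. Put
\begin{align}
v=\frac\Psi{t\Phi},\qquad v'=\min\{v,4\},\qquad\Psi'=t\Phi v',\qquad\eta=\max\{v'-1,0\}\in[0,3].
\end{align}
Both $v'$ and $\Psi'$ are in $\cS$, and $\Psi'\le\Psi$. By \eqref{defU} and the monotonicity in Lemma \ref{Ldual},
\begin{align}
E\ge\tfrac12\av{1/v}+P(\Psi')-\hG(t\Phi)=\tfrac12\av{1/v-1+\log v'}+p(\Psi').
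\end{align}
We have $1/v-1+\log v'\ge\eta^2/32$ pointwise. For $v\le1$, the left-hand side is nonnegative. For $1\le v\le4$, it equals $\int_1^v(x-1)x^{-2}\,\dint x\ge(v-1)^2/32$. For $v>4$, it exceeds $\log4-1>9/32$. Consequently,
\begin{align}\label{two}
p(\Psi')\le E,\qquad\av\eta\le\av{\eta^2}^{1/2}\le8\sqrt E\le8\sqrt N\,e^{-\beta\sigma^2/2}.
\end{align}

Let $k\in\cK$. Since $kG\in\cH^2$ and $G_{v'}$ is bounded,
\begin{align}
2\pi^2\|kG_{\Psi'}\|^2=\beta\av{|kG|^2v'}\le\beta d^2+\beta\av{|kG|^2\eta}.
\end{align}
Write $kG=f+f'$, where $f$ consists of the first $m$ terms. By the Cauchy--Schwarz inequality, $|f|^2\le md^2$ on the circle. Also, $\|f'\|^2\le\tau(m)$. Thus
\begin{align}
\beta\av{|kG|^2\eta}\le2\beta md^2\av\eta+6\beta\tau(m)\le16\sqrt N\,d^2\beta e^{-\beta\sigma^2/4}+6\beta\tau(m),
\end{align}
and the first term on the right tends to zero.

Fix $m_1$, independent of $t$, such that the members of $\cK$ are distinct modulo $z^{m_1}$. Apply the lower bound in \eqref{sandwich} to $\Psi'$, with $S=\cK$ and length $m_1$. Together with \eqref{two}, it gives
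\begin{align}
Ee^{m_1E}\ge e^{(m_1-1)E}(e^E-1)\ge\sum_{k\in\cK}e^{-2\pi^2\|kG_{\Psi'}\|^2}\ge(1-o(1))Ne^{-\beta d^2-6\beta\tau(m)}.
\end{align}
Since $E\le Ne^{-\beta d^2}$, the factor $e^{m_1E}$ tends to one uniformly in $\Psi$. This completes the proof of \eqref{goal}.

\section*{Appendix E - Proof of Theorem \ref{T3}}
\renewcommand{\theequation}{E.\arabic{equation}}
\setcounter{equation}{0}

We start with the second equality in \eqref{low}. Let $\kappa=\kappa(\Phi)$, and let $\kappa'$ be the infimum there. For $A\in\cA$, Lemma \ref{Ldist}(ii) gives $d^2(A)=\min_{q\in\cQ}\av{A|q|^2}$. Integrating the constraint in \eqref{defk} against $A$ shows that $\kappa\le\kappa'$.

For the reverse inequality, we apply Lemma \ref{Lconvex} to the set $\cM$ of nonnegative weights $w$ on $\cQ$ with $\sum_qw_q\|q\|^2<\infty$, where
\begin{align}
h(w)=\sum_qw_q,\qquad\dint\nu_w=\sum_qw_q|q(e^{i\lambda})|^2\,\frac{\dint\lambda}{2\pi}.
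\end{align}
To check (C), give the countable set $\cQ$ the metrizable topology of coefficientwise convergence. The sets $\{q:\|q\|^2\le M\}$ are compact, because a square summable integer series is a polynomial. A sequence of weights with bounded $\nu_w(1)=\sum_qw_q\|q\|^2$ is therefore a tight sequence of measures of bounded mass. By Prokhorov's theorem, a subsequence converges weakly, and in particular the total masses converge. The function $q\mapsto\av{A|q|^2}=\|qG_A\|^2$ is nonnegative and lower semicontinuous, so (C) follows from the portmanteau theorem.

The supremum of $h(w)-\nu_w(A)$ over $\cM$ is zero if $d^2(A)\ge1$ and infinite otherwise. By homogeneity, the number $I$ in Lemma \ref{Lconvex} equals $\kappa'$, and the lemma gives $\kappa\ge\kappa'$.

Next, let $A\in\cA$ and $k\in\cK(A)$. Apply \eqref{sandwich} with $m=1$ and $S=\{jk:0<|j|\le J\}$, and let $J\to\infty$. We obtain $p\big(\frac A{2\pi^2}\big)\ge\log\vartheta(d^2(A))$. Hence, by \eqref{AR},
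\begin{align}
\HH(\Phi)\ge\inf_{A\in\cA}\big\{\kappa\,d^2(A)+\log\vartheta(d^2(A))\big\}\ge F(\kappa).
\end{align}
For $0<s\le1$, the symmetric distribution on $\{-1,0,1\}$ with variance $s$ shows that $F(s)\ge s\log(1/s)$. Since $\kappa(t\Phi)=t\kappa$ and $\HH\ge0$, the lower limit of the ratio in \eqref{low} is at least $\kappa$.

Finally, fix $A\in\cA$ with $d^2(A)>1$, and put $\beta=\log(1/t)$. Use $\beta A$ in \eqref{AR}, and apply Theorem \ref{T2} to $A$. As $t\downarrow0$,
\begin{align}
\HH(t\Phi)\le\beta t\av{A\Phi}+p\Big(\frac{\beta A}{2\pi^2}\Big)=\beta t\av{A\Phi}+t^{d^2(A)+o(1)}.
\end{align}
The upper limit of the ratio is thus at most $\av{A\Phi}$. The infimum of $\av{A\Phi}$ over these $A$ is $\kappa'=\kappa$.

\section*{Appendix F - Proof of Theorem \ref{T4}}
\renewcommand{\theequation}{F.\arabic{equation}}
\setcounter{equation}{0}

Let $Y$ have the covariances $\br$, let $A=\sum_{j=0}^Ka_j\cos(j\lambda)\in\cA$, and let $\Phi$ be the density of the absolutely continuous part of $\nu_Y$. Then $0\le\av{A\Phi}\le\nu_Y(A)=\sum_ja_jr_j$. If $\Phi\in\cS$, Theorem \ref{T1} gives
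\begin{align}
\bar H(Y)\le\sum_{j=0}^Ka_jr_j+p\Big(\frac A{2\pi^2}\Big).
\end{align}
If $\Phi\notin\cS$, the same holds because $\bar H(Y)=0$. Hence $\bar H(Y)\le\HH_K(\br)$.

For the converse, let $\Omega\subset\R^{K+1}$ be the open convex cone of vectors with a positive definite Toeplitz matrix. For $\br'\in\Omega$, let $v(\br')$ be the supremum of the entropy rates of zero-mean processes with covariances $\br'$. Such processes exist, by Theorem \ref{T1}(b) applied to $\Phi_{\br'}$. The function $v$ is finite and nonnegative, and mixing shows that it is concave. So it has a supergradient $(a_0,\dots,a_K)$ at $\br$:
\begin{align}\label{super}
v(\br')-\sum_ja_jr_j'\le v(\br)-\sum_ja_jr_j,\qquad\br'\in\Omega.
\end{align}
Since $v\ge0$ and $\Omega$ is a cone, $\sum_ja_jr_j'\ge0$ on the closure of $\Omega$. This closure contains $(\cos j\lambda)_{j=0}^K$ for every $\lambda$, so $A=\sum_ja_j\cos(j\lambda)$ is nonnegative.

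Let $\epsilon>0$. The block processes that prove \eqref{press} for $A+\epsilon$ have nonzero PSDs, so their covariance vectors lie in $\Omega$. By \eqref{super}, each of them satisfies $\bar H(Y)-\nu_Y(A+\epsilon)\le v(\br)-\sum_ja_jr_j$. Therefore
\begin{align}
\HH_K(\br)\le\epsilon r_0+\sum_ja_jr_j+p\Big(\frac{A+\epsilon}{2\pi^2}\Big)\le\epsilon r_0+v(\br).
\end{align}
Letting $\epsilon\downarrow0$ proves the formula.

Theorem \ref{T1}(b) and the choice $A=1/(2t\Phi_{\br})$ now give
\begin{align}
\Delta(t\Phi_{\br})\le\HH_K(t\br)-\hG(t\Phi_{\br})\le p(t\Phi_{\br}).
\end{align}
Since $\Phi_{\br}$ is rational, the asymptotic statement follows from Theorem \ref{T2}.

\end{document}
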